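\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MDF}{\mathrm{MDF}}
\allowdisplaybreaks

\title{\bf Exact Optimality of Debt Based Policies for Wireless Networks with Hard Delay Constraints and Unequal Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Hou, Borkar and Kumar, an access point sends packets with hard deadlines over unreliable channels. A client's debt is the number of packets by which it lags its requirement. The maximum debt first (MDF) policy is known to be throughput optimal, and Singh, Hou and Kumar studied its debts on the scale $\sqrt{2t\log\log t}$. We prove optimality results that involve no scaling and no limit, for any number of clients, any frame length and any channel reliabilities. When the requirements are equal, the whole path of the largest debt is stochastically smaller under MDF than under any other policy. When the requirements are arbitrary and a horizon $T$ is given, serving clients in order of what they are still owed by time $T$ stochastically minimizes the largest debt at $T$. Neither rule uses the reliabilities. We also find the exact maximum probability of meeting given delivery quotas by time $T$, in a form that can be evaluated in polynomial time. With unequal requirements there need not be a policy that is optimal at all horizons. However, if the only tight capacity constraint is the one for the set of all clients, MDF is within an additive constant of the optimum at every horizon.
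\end{abstract}

\section{Introduction}\label{sec1}
An access point serves $N$ clients in slotted time. The slots are grouped into frames of length $\tau$, numbered $0,1,2,\ldots$. One packet per client arrives when a frame begins, and it is discarded if it is still undelivered when the frame ends. At most one packet is sent in a slot. An attempt for client $i$ succeeds with probability $p_i\in(0,1]$, independently of the past, and the outcome is known before the next slot. Client $i$ asks for $q_i$ deliveries per frame on average.

This model is due to Hou, Borkar and Kumar~\cite{hbk}. Let $\gamma_1,\ldots,\gamma_N$ be independent geometric variables on $\{1,2,\ldots\}$ with parameters $p_1,\ldots,p_N$. Put $\gamma_S=\sum_{i\in S}\gamma_i$ and $I_S=E(\tau-\gamma_S)^+/\tau$. They showed that the requirements can be met in the long run exactly when
\begin{equation}\label{region}
\sum_{i\in S}\frac{q_i}{p_i}\le\tau(1-I_S)\quad\text{for all }S\subseteq\{1,\ldots,N\}.
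\end{equation}
Let $D_i(t)$ count the deliveries to client $i$ in frames $0,\ldots,t-1$. The debts and the largest debt are
\[
d_i(t)=tq_i-D_i(t),\qquad M(t)=\max_i d_i(t).
\]
The MDF policy serves the clients in frame $t$ in decreasing order of $d_i(t)$. It meets every requirement vector that satisfies~\eqref{region}.

Singh, Hou and Kumar~\cite{shk} pointed out that this guarantee says little about the service a real-time flow receives, since it permits any debt of order $o(t)$. For $q$ on the boundary of~\eqref{region}, they bounded $\limsup d_i(t)/\sqrt{2t\log\log t}$ in several cases. They proved that MDF is optimal on this scale when all clients have the same $p_i$ and the same $q_i$, and continued the analysis in~\cite{shk2}. Later work treats smoothness of service in heavy traffic~\cite{ss} and the asymptotic variance of the deliveries~\cite{gh,guo}. These results are all asymptotic. They do not say which policy is best over a given number of frames, or how well it does.

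That question is a dynamic program whose state space is exponential in $N$. Exact solutions of such programs usually rest on symmetry. Examples are the longest connected queue policy~\cite{te} and, in the present frame model, the greedy policy for age of information with equal reliabilities~\cite{kadota}. With unequal reliabilities one would expect the best policy to trade a client's debt against the quality of its channel. We show that, for the largest debt, there is no such trade-off. The following hold for all $N$, $\tau$ and $p$.

\begin{enumerate}
\item If the $q_i$ are equal, any policy $\pi$ can be coupled with MDF so that $M^{\MDF}(t)\le M^\pi(t)$ for all $t$ at once. One version of MDF, round robin, is moreover optimal in every window of frames (Theorem~\ref{th:equal}).
\item For arbitrary $q$ and a given horizon $T$, serving in decreasing order of $Tq_i-D_i(t)$ stochastically minimizes $M(T)$ (Theorem~\ref{th:horizon}).
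\item The optimal distribution of $M(T)$ has an explicit formula that can be evaluated in polynomial time (Theorem~\ref{th:formula}). This is an exact finite-horizon counterpart of the admission test~\eqref{region}.
\item If $q$ satisfies~\eqref{region} and the only nonempty tight set is the set of all clients, then MDF, which does not know $T$, is optimal up to an additive constant independent of $T$ (Theorem~\ref{th:gap}).
\end{enumerate}

The reason is an invariance. We show that the law of the largest debt does not depend on which of two tied clients is served first, even if their channels are very different. We can therefore break ties so that two neighboring states use the same service order, and this makes the dynamic program tractable.

Several of the ideas have precedents. Propagating inequalities between rate-weighted differences of a value function is a standard method in stochastic scheduling~\cite{wp,koole}. The closest phenomenon we know of is in the repair of a series system, where the optimal order does not depend on the repair rates~\cite{smith,kd}. When the $p_i$ are equal, the optimality in item~2 is essentially the greedy construction for the Gale--Ryser theorem~\cite{gale,ryser}, and our formula reduces to that theorem. To prove the formula we match a free evolution with a boundary condition at ties, as in the coordinate Bethe ansatz~\cite{schutz}.

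Section~\ref{sec2} sets up the problem and Section~\ref{sec3} analyzes a single frame. Section~\ref{sec4} treats equal requirements. Sections~\ref{sec5} and~\ref{sec6} treat general requirements, with and without a given horizon. Section~\ref{sec7} concludes.

\section{Problem Formulation}\label{sec2}
In each slot, a \emph{policy} either idles or attempts an undelivered packet. It may use the whole past, independent randomization and all the parameters. Let $g_i(t)\in\{0,1\}$ indicate a delivery to client $i$ in frame $t$. We write $e_i$ for the $i$-th unit vector, $e_S=\sum_{i\in S}e_i$, $\one$ for the all-ones vector, and $[k]=\{1,\ldots,k\}$.

To \emph{serve a frame in the order} $\sigma$ is to attempt $\sigma(1)$ until success, then $\sigma(2)$, and so on. The resulting delivery vector $g^\sigma$ can be generated from $\gamma_1,\ldots,\gamma_N$: client $\sigma(k)$ is delivered if and only if $\gamma_{\sigma(1)}+\cdots+\gamma_{\sigma(k)}\le\tau$. If $S$ is an initial segment of $\sigma$, its clients receive $\min(\tau,\gamma_S)$ attempts in total. The expected number of attempts for client $i$ is $Eg_i^\sigma/p_i$, so, as in~\cite{hbk},
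\begin{equation}\label{wald}
\sum_{i\in S}\frac{Eg_i^\sigma}{p_i}=\tau(1-I_S).
\end{equation}

The order $\sigma$ \emph{sorts} $x\in\R^N$ if $x_{\sigma(1)}\ge\cdots\ge x_{\sigma(N)}$. A policy \emph{follows} a process $x(t)$ if it serves each frame $t$ in an order that sorts $x(t)$. Ties may be broken in any way that depends only on the past. Thus MDF means any policy that follows $d(t)$.

We compare random sequences $X(t)$, $Y(t)$, $t\ge0$, whose terms each take finitely many values. Write $X\preceq Y$ if
\[
EF(X(0),\ldots,X(T))\le EF(Y(0),\ldots,Y(T))
\]
for every $T$ and every coordinatewise nondecreasing $F$. By Strassen's theorem~\cite{strassen}, this inequality for a fixed $T$ and all such $F$ is equivalent to the existence of a coupling with $X(t)\le Y(t)$ for $t\le T$. A diagonal subsequence of these couplings converges. Hence $X\preceq Y$ if and only if there is a coupling with
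\[
X(t)\le Y(t)\quad\text{for all }t\ge0,\ \text{a.s.}
\]
This is a coupling of the two laws. The two systems need not see the same channel outcomes.

\section{Preliminary Results}\label{sec3}
For a cost function $U:\Z^N\to\R$, define
\[
\nabla_iU(x)=p_i\bigl(U(x)-U(x-e_i)\bigr).
\]
This is the expected saving from one attempt for client $i$. The operators $\nabla_i$ commute with each other, and with the operators
\[
H_\sigma U(x)=EU(x-g^\sigma).
\]
Call $U$ \emph{balanced} if $\nabla_iU(x)=\nabla_jU(x)$ whenever $x_i=x_j$. Call $U$ \emph{ordered} if
\begin{equation}\label{ordered}
\nabla_iU(x)\ge\nabla_jU(x)\ge0\quad\text{whenever }x_i\ge x_j,
\end{equation}
where $i=j$ is allowed. Every ordered function is balanced.

We first compute the effect of interchanging two adjacent clients.

\begin{lemma}\label{lem:swap}
Let $\sigma=(S,i,j,R)$ and $\sigma'=(S,j,i,R)$, where $S$ and $R$ are lists of clients. Generate $g^\sigma$ and $g^{\sigma'}$ from the same $\gamma_1,\ldots,\gamma_N$, and let
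\[
B=\{\gamma_S\le\tau<\gamma_S+\gamma_i+\gamma_j\}.
\]
Outside $B$ we have $g^\sigma=g^{\sigma'}$ and $g_i^\sigma=g_j^\sigma$. Moreover, there is a constant $\beta$ such that for all $U$ and $x$, with $z=x-e_S$,
\begin{align}
E[U(x-g^\sigma);B]&=\Pr(B)U(z)-\beta\nabla_iU(z),\label{swap1}\\
E[U(x-g^{\sigma'});B]&=\Pr(B)U(z)-\beta\nabla_jU(z).\label{swap2}
\end{align}
\end{lemma}
\begin{proof}
Outside $B$, either $S$ is not completed, or $S$, $i$ and $j$ are all completed by the same slot under both orders. This gives the first claim.

On $B$, the vector $g^\sigma$ is $e_S$ or $e_S+e_i$. Given that $\tau-\gamma_S=r\ge0$, the probability that $B$ occurs and $i$ is delivered is
\[
\Pr(\gamma_i\le r<\gamma_i+\gamma_j)=p_i\sum_{a=1}^{r}(1-p_i)^{a-1}(1-p_j)^{r-a}.
\]
The sum is symmetric in $i$ and $j$. Let $\beta$ be its expectation at $r=(\tau-\gamma_S)^+$. Then $\Pr(g^\sigma=e_S+e_i)=p_i\beta$ and $\Pr(g^{\sigma'}=e_S+e_j)=p_j\beta$, which gives~\eqref{swap1} and~\eqref{swap2}.
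\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:main}
Let $U$ be balanced.
\begin{enumerate}
\item[(i)] $H_\sigma U(x)$ has the same value for all $\sigma$ that sort $x$. We denote this value by $HU(x)$.
\item[(ii)] $HU$ is balanced.
\item[(iii)] If $U$ is ordered, then so is $HU$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Two orders that sort $x$ are connected by interchanges of adjacent clients $i,j$ with $x_i=x_j$. For such an interchange $z_i=z_j$, so~\eqref{swap1} and~\eqref{swap2} are equal. The contributions from outside $B$ are also equal.

Now suppose that $\sigma$ sorts $x$ and places $i$ last among the clients tied with it. Since $x$ has integer entries, $\sigma$ also sorts $x-e_i$. By (i), we may use $\sigma$ at both points, and therefore
\begin{equation}\label{grad}
\nabla_iHU(x)=\nabla_iH_\sigma U(x)=E\,\nabla_iU(x-g^\sigma).
\end{equation}

(ii) Let $x_i=x_j$ with $i\ne j$. Choose orders $\sigma=(S,i,j,R)$ and $\sigma'=(S,j,i,R)$ that sort $x$, with every other client tied with $i$ placed in $S$. By~\eqref{grad},
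\begin{align*}
\nabla_iHU(x)&=E\,\nabla_iU(x-g^{\sigma'}),\\
\nabla_jHU(x)&=E\,\nabla_jU(x-g^{\sigma}).
\end{align*}
Outside $B$, the two arguments are the same point, and its $i$-th and $j$-th entries are equal. So the integrands agree there. On $B$, apply~\eqref{swap2} to $\nabla_iU$ and~\eqref{swap1} to $\nabla_jU$. The two contributions are
\begin{align*}
&\Pr(B)\nabla_iU(z)-\beta\nabla_j\nabla_iU(z),\\
&\Pr(B)\nabla_jU(z)-\beta\nabla_i\nabla_jU(z).
\end{align*}
They are equal because $z_i=z_j$ and the operators commute.

(iii) By~\eqref{grad}, $\nabla_iHU\ge0$. Ties are covered by (ii). If $x_i>x_j$, choose a single order $\sigma$ that sorts $x$ and places each of $i$ and $j$ last among the clients tied with it. For every outcome of the frame,
\[
x_i-g_i^\sigma\ge x_i-1\ge x_j\ge x_j-g_j^\sigma.
\]
Hence $\nabla_iU(x-g^\sigma)\ge\nabla_jU(x-g^\sigma)$. Take expectations and use~\eqref{grad}.
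\end{proof}

Next we show that idling, preemption and adaptation within a frame do not help. For linear $U$, the resulting order is the familiar one by weight times reliability~\cite{hk}.

\begin{lemma}\label{lem:frame}
Let $U$ be ordered, and let $g$ be the delivery vector of one frame under any policy. Then $EU(x-g)\ge HU(x)$ for every $x$.
\end{lemma}
\begin{proof}
Label the clients so that $x_1\ge\cdots\ge x_N$. Let $f_r(S)$ be the expected final cost when $S$ is the set already delivered, $r$ slots remain, and the undelivered client of least index is always attempted. For $i\notin S$, put
\[
\delta_r(i,S)=p_i\bigl(f_r(S)-f_r(S\cup\{i\})\bigr).
\]
Let $\delta_r^*(S)=\delta_r(a,S)$, where $a$ is the least index outside $S$, and let $\delta_r^*([N])=0$. Then
\[
f_0(S)=U(x-e_S),\qquad f_{r+1}(S)=f_r(S)-\delta_r^*(S).
\]

We claim that $\delta_r(i,S)$ is nonnegative and nonincreasing in $i\notin S$. For $r=0$ this is~\eqref{ordered} at the point $x-e_S$. Assume the claim for $r$. Let $a$ be the least index outside $S$, and let $S'=S\cup\{a\}$. The recursion gives, for $i\notin S'$,
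\begin{align*}
\delta_{r+1}(i,S)&=(1-p_a)\delta_r(i,S)+p_a\delta_r(i,S'),\\
\delta_{r+1}(a,S)&=(1-p_a)\delta_r(a,S)+p_a\delta_r^*(S').
\end{align*}
Both expressions are nonnegative, and the first is nonincreasing in $i$. The second is at least the first, because $\delta_r(a,S)\ge\delta_r(i,S)$ and $\delta_r^*(S')\ge\delta_r(i,S')$. This proves the claim.

By the claim, $f_{r+1}(S)$ is the minimum of $f_r(S)$, which corresponds to idling, and the numbers $f_r(S)-\delta_r(i,S)$, which correspond to attempting $i\notin S$. So $f_r$ solves the dynamic programming equation of the frame. The minimum expected cost is therefore $f_\tau(\emptyset)=HU(x)$.
\end{proof}

By Lemmas~\ref{lem:main} and~\ref{lem:frame} and backward induction, for every ordered $U$ and every $n\in\Z^N$,
\begin{equation}\label{terminal}
\min_\pi E^\pi U(n-D(T))=H^TU(n),
\end{equation}
and every policy that follows $n-D(t)$ attains the minimum. For costs that depend on the whole path we need two closure properties.

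\begin{lemma}\label{lem:closure}
(i) Let $h(v)=\max(v+a,c)$, where $a\in\Z$ and $c\in\Z\cup\{-\infty\}$, and apply $h$ to vectors coordinatewise. If $U$ is ordered, then so is $U\circ h$.

(ii) Let $W(m,x)$ be nondecreasing in $m\in\Z$, and ordered in $x$ for each $m$. Then $V(x)=W(\max_kx_k,x)$ is ordered.
\end{lemma}
\begin{proof}
(i) The quantity $\nabla_i(U\circ h)(x)$ equals $(\nabla_iU)(h(x))$ if $x_i+a>c$, and equals zero otherwise. Since $h$ is nondecreasing, \eqref{ordered} follows.

(ii) Let $m=\max_kx_k$. If $i$ is not the unique maximizer, then $\nabla_iV(x)=\nabla_iW(m,\cdot)(x)$. If it is, there is the additional term
\[
p_i\bigl(W(m,x-e_i)-W(m-1,x-e_i)\bigr)\ge0.
\]
Adding a nonnegative term at the unique maximizer preserves~\eqref{ordered}.
\end{proof}

\section{Multiple Users With Equal Requirements}\label{sec4}
Consider integer debts that start from any $x(0)\in\Z^N$ and evolve by
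\begin{equation}\label{recursion}
x_i(t+1)=h_t\bigl(x_i(t)-g_i(t)\bigr).
\end{equation}
Here $h_t(v)=\max(v+a_t,c_t)$, where $a_t\in\Z$ and $c_t\in\Z\cup\{-\infty\}$ are deterministic and common to all clients. The number $a_t$ is the new demand in frame $t$, and $c_t$ limits the credit that a client can accumulate.

\begin{theorem}\label{th:path}
Let $m(t)=\max_ix_i(t)$ for the process~\eqref{recursion}. If $\pi^*$ follows $x(t)$, then $m^{\pi^*}\preceq m^\pi$ for every policy $\pi$. In particular, the law of the process $m^{\pi^*}$ does not depend on how ties are broken.
\end{theorem}
\begin{proof}
Fix $T$ and a nondecreasing $F:\Z^{T+1}\to\R$. We define functions $V_t(\mu;x)$, where $\mu\in\Z^t$ records the past maxima. Let $V_T(\mu;x)=F(\mu,\max_kx_k)$. For $t<T$, let
\begin{align*}
U_t(\mu,m;x)&=V_{t+1}\bigl((\mu,m);h_t(x)\bigr),\\
W_t(\mu,m;\cdot)&=HU_t(\mu,m;\cdot),\\
V_t(\mu;x)&=W_t(\mu,\max_kx_k;x).
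\end{align*}
We claim that $V_t$ is ordered in $x$ and nondecreasing in $\mu$. For $t=T$ this follows from Lemma~\ref{lem:closure}(ii). Suppose that it holds for $t+1$. Then $U_t$ is ordered in $x$ by Lemma~\ref{lem:closure}(i), and so is $W_t$ by Lemma~\ref{lem:main}. Both are nondecreasing in $(\mu,m)$, because $H$ is an expectation. Lemma~\ref{lem:closure}(ii) now gives the claim for $t$.

By Lemma~\ref{lem:frame}, the process
\[
V_t\bigl((m(0),\ldots,m(t-1));x(t)\bigr),\qquad0\le t\le T,
\]
is a submartingale under every policy. By Lemma~\ref{lem:main}(i), it is a martingale under $\pi^*$. Its initial value does not depend on the policy, and its final value is $F(m(0),\ldots,m(T))$. This proves $m^{\pi^*}\preceq m^\pi$. Two policies that follow $x(t)$ dominate each other, so they give the same law.
\end{proof}

The \emph{round robin} policy delivers packets in the cyclic order $1,2,\ldots,N,1,2,\ldots$. It attempts the current client until success, carries its position over to the next frame, and idles only when all $N$ packets of the frame have been delivered. To measure short-term service, define
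\begin{align*}
L(s,t)&=\min_i\bigl(D_i(t)-D_i(s)\bigr),\\
w(t)&=\max_{0\le s\le t}\bigl(\lceil t\bar q\rceil-\lceil s\bar q\rceil-L(s,t)\bigr).
\end{align*}
Thus $w(t)$ is the worst shortfall from the rate $\bar q$, over all clients and all windows that end at $t$.

\begin{theorem}\label{th:equal}
Let $q_i=\bar q$ for all $i$, and let $N$, $\tau$ and $p$ be arbitrary. For every policy $\pi$:
\begin{enumerate}
\item[(i)] $M^{\MDF}\preceq M^\pi$.
\item[(ii)] Round robin (RR) is an MDF policy. It satisfies $w^{\mathrm{RR}}\preceq w^\pi$, and $L^\pi(s,s+\cdot)\preceq L^{\mathrm{RR}}(s,s+\cdot)$ for each $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Theorem~\ref{th:path} to $x(t)=-D(t)$. MDF follows this process, and $M(t)=t\bar q+m(t)$.

(ii) Under round robin, the deliveries in frames $s,\ldots,t-1$ form a segment of the cyclic sequence that ends just before the position at time $t$. So $D_i(t)-D_i(s)$ is nondecreasing along the service order of frame $t$, for every $s\le t$. Taking $s=0$ shows that round robin is an MDF policy. Theorem~\ref{th:path}, started at time $s$ with $x(t)=D(s)-D(t)$, gives the statement about $L$. Here the history before $s$ serves as independent randomization for $\pi$.

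Finally, take $x(0)=0$, $c_t=0$ and $a_t=\lceil(t+1)\bar q\rceil-\lceil t\bar q\rceil$ in~\eqref{recursion}. Then
\[
x_i(t)=\max_{0\le s\le t}\bigl(\lceil t\bar q\rceil-\lceil s\bar q\rceil-D_i(t)+D_i(s)\bigr).
\]
Each term in this maximum is nonincreasing along the round robin order. Hence round robin follows $x(t)$. Since $m(t)=w(t)$, Theorem~\ref{th:path} applies.
\end{proof}

Part (i) shows that MDF stochastically minimizes $\limsup M(t)/\sqrt{2t\log\log t}$, the cost used in~\cite{shk}, with no assumption on the reliabilities or the load. It also shows that MDF maximizes the probability that all debts stay below any given curve.

\emph{Several packets per frame.} Suppose that client $i$ receives $k_i$ packets per frame. Replace it by $k_i$ copies, and credit its deliveries to the copies cyclically. Every policy then becomes a policy for the enlarged system, in which the least served copy has $\min_i\lfloor D_i(t)/k_i\rfloor$ deliveries. By Theorem~\ref{th:equal}, round robin over the copies stochastically maximizes the path of this quantity. This covers flows with different bit rates and a common delivery ratio.

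\section{General Case With a Given Horizon}\label{sec5}
For $b\in\R^N$, let $\MDF(b)$ denote any policy that follows $b-D(t)$. It is the MDF rule with the whole demand $b$ charged at time zero. If $b=Tq$, then $b-D(T)=d(T)$.

\begin{theorem}\label{th:horizon}
Let $N$, $\tau$, $p$, $b$ and $T$ be arbitrary. Among all policies, $\MDF(b)$ simultaneously minimizes
\begin{enumerate}
\item[(i)] $\Pr\bigl(\max_i(b_i-D_i(T))>u\bigr)$ for every $u\in\R$, and
\item[(ii)] $E\sum_if(b_i-D_i(T))/p_i$ for every convex nondecreasing $f:\R\to\R$.
\end{enumerate}
In particular, $\MDF(Tq)$ stochastically minimizes $M(T)$ for every $q$.
\end{theorem}
\begin{proof}
For $u\in\R$, let $n^u_i=\lceil b_i-u\rceil$. An order that sorts $b-D(t)$ also sorts $n^u-D(t)$. So $\MDF(b)$ attains~\eqref{terminal} with $n=n^u$, for every $u$ and every ordered $U$.

For (i), let $U(x)$ be the indicator of $\{\max_ix_i\ge1\}$. It is ordered by Lemma~\ref{lem:closure}(ii), and $b_i-D_i(T)>u$ if and only if $n_i^u-D_i(T)\ge1$.

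For (ii), let $U(x)=\sum_ix_i^+/p_i$. Then $\nabla_iU(x)$ is the indicator of $\{x_i\ge1\}$, so $U$ is ordered. The identity
\[
(v-c)^+=\int_c^{c+1}\lceil v-u\rceil^+\,du
\]
gives the claim for $f(v)=(v-c)^+$. The variables $b_i-D_i(T)$ take finitely many values. On a finite set, every convex nondecreasing $f$ is a constant plus a nonnegative combination of such functions.
\end{proof}

It would be natural to favor the client with the most expected work remaining, $(b_i-D_i(t))/p_i$. This is not optimal. Take $\tau=2$, $p=(1,1/4)$, $b=(2,1)$ and $T=2$. That rule meets both quotas with probability $1/4$, while $\MDF(b)$ meets them with probability $7/16$.

\subsection{The Optimal Value}
For quotas $n\in\Z^N$, let
\[
\Pi(n,T)=\max_\pi\Pr\bigl(D_i(T)\ge n_i\text{ for all }i\bigr).
\]
Taking $n_i=\lceil Tq_i-u\rceil$ gives the optimal value of $\Pr(M(T)\le u)$. We express $\Pi$ through the uncontrolled system that serves every frame in the fixed order $\mathrm{id}=(1,\ldots,N)$. Its delivery count $D^\circ(T)$ is a sum of $T$ i.i.d.\ vectors, and $D_1^\circ(T)\ge\cdots\ge D_N^\circ(T)$.

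Let $y$ be an indeterminate, and put
\[
\ell_i(y)=1+\frac{y-1}{p_i}.
\]
For a rational function $f(y)$, let $[f]$ be its polynomial part, that is, the unique polynomial for which $f-[f]$ vanishes at infinity. This operation is linear, and
\begin{equation}\label{trunc}
\bigl[[f]\,\ell_i^{-r}\bigr]=\bigl[f\,\ell_i^{-r}\bigr]\quad\text{for integers }r\ge0.
\end{equation}
For $x\in\Z^N$, define polynomials $Q_k$ and a number $\Phi(x)$ by
\begin{equation}\label{phi}
Q_0=1,\quad Q_k=\bigl[Q_{k-1}\ell_k^{-x_k}\bigr],\quad\Phi(x)=Q_N(1).
\end{equation}
Let $\mathcal W=\{x\in\Z^N:x_1\ge\cdots\ge x_N\}$.

\begin{lemma}\label{lem:phi}
(i) On $\mathcal W$, $\Phi$ is the indicator of $\{x_1\le0\}$.

(ii) If $x_k\le x_{k+1}$, then $\nabla_k\Phi(x)=\nabla_{k+1}\Phi(x)$.
\end{lemma}
\begin{proof}
(i) If $x_1\ge1$, then $Q_1=0$. Otherwise every factor in~\eqref{phi} is a polynomial, and $\ell_i(1)=1$.

(ii) Let $x'$ be any of $x$, $x-e_k$ and $x-e_{k+1}$. If $x_k\le0$, then $x_k'\le0$, so the bracket at step $k$ has no effect. If $x_k\ge1$, then $x'_{k+1}\ge0$, so that bracket can be removed by~\eqref{trunc}. In both cases
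\[
\Phi(x')=\Lambda\bigl(Q_{k-1}\,\ell_k^{-x_k'}\,\ell_{k+1}^{-x'_{k+1}}\bigr).
\]
Here $\Lambda$ takes the polynomial part, performs steps $k+2,\ldots,N$ of~\eqref{phi}, and evaluates at $1$. It is linear, and both $\Lambda$ and $Q_{k-1}$ are the same at the three points. For $i\in\{k,k+1\}$, applying $\nabla_i$ at $x$ therefore multiplies the argument of $\Lambda$ by $p_i(1-\ell_i)=1-y$. This factor does not depend on $i$.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $G:\Z^N\to\R$ vanish on $\mathcal W$, and suppose that $\nabla_jG(x)=\nabla_{j+1}G(x)$ whenever $x_j=x_{j+1}$. Then $H_{\mathrm{id}}G$ vanishes on $\mathcal W$.
\end{lemma}
\begin{proof}
It suffices to show that $G(x-e_{[k]})=0$ for $x\in\mathcal W$ and $1\le k\le N$. Let $v=x_k$ and $J=\{i:x_i=v\}$. Let $\mathcal A$ be the finite set of points that agree with $x-e_{[k]}$ outside $J$ and have entries in $\{v-1,v\}$ on $J$. For these points, the entries before $J$ are nonincreasing and at least $v$. The entries after $J$ are nonincreasing and at most $v-1$.

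Suppose that $G$ does not vanish on $\mathcal A$, and let $z$ be the lexicographically largest point of $\mathcal A$ with $G(z)\ne0$. Then $z\notin\mathcal W$, so there are $j,j+1\in J$ with $z_j=v-1$ and $z_{j+1}=v$. The hypothesis at $z'=z+e_j$ reads
\[
p_j\bigl(G(z')-G(z)\bigr)=p_{j+1}\bigl(G(z')-G(z'-e_{j+1})\bigr).
\]
Both $z'$ and $z'-e_{j+1}$ lie in $\mathcal A$ and are lexicographically larger than $z$. Hence $G(z)=0$, a contradiction. Since $x-e_{[k]}\in\mathcal A$, the lemma follows.
\end{proof}

\begin{theorem}\label{th:formula}
Label the clients so that $n_1\ge\cdots\ge n_N$. For all $\tau$, $p$ and $T\ge1$,
\begin{equation}\label{formula}
\Pi(n,T)=E\,\Phi\bigl(n-D^\circ(T)\bigr).
\end{equation}
For quotas in $\{0,\ldots,T\}$, this can be evaluated with $O(N\tau+N^2T^3)$ arithmetic operations. If all quotas equal $r$, then
\begin{equation}\label{equalquota}
\Pi(r\one,T)=\left[\frac{\lambda^T}{(\ell_1\cdots\ell_N)^r}\right](1),
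\end{equation}
where $\lambda(y)$ is the remainder of $y^\tau$ on division by $(y-1)\ell_1\cdots\ell_N$.
\end{theorem}
\begin{proof}
Let $V_0$ be the indicator of $\{\max_ix_i\le0\}$, and let $V_t=H^tV_0$. The function $1-V_0$ is ordered. So each $V_t$ is balanced, and $\Pi(n,T)=V_T(n)$ by~\eqref{terminal}. Let
\[
\Phi_t(x)=H_{\mathrm{id}}^t\Phi(x)=E\,\Phi(x-D^\circ(t)).
\]
If $x_j=x_{j+1}$, then $x_j-D_j^\circ(t)\le x_{j+1}-D_{j+1}^\circ(t)$. Lemma~\ref{lem:phi}(ii) then gives $\nabla_j\Phi_t(x)=\nabla_{j+1}\Phi_t(x)$.

We show by induction that $V_t=\Phi_t$ on $\mathcal W$. The case $t=0$ is Lemma~\ref{lem:phi}(i). If it holds for $t$, then $G=V_t-\Phi_t$ satisfies the hypotheses of Lemma~\ref{lem:unique}. The order $\mathrm{id}$ sorts every point of $\mathcal W$. Hence, on $\mathcal W$,
\[
V_{t+1}=H_{\mathrm{id}}V_t=H_{\mathrm{id}}\Phi_t=\Phi_{t+1}.
\]
This proves~\eqref{formula}.

For the evaluation, let $\alpha_k=\Pr(\gamma_1+\cdots+\gamma_k\le\tau)$ and $\rho_k=\alpha_k/\alpha_{k-1}$, with $\alpha_0=1$ and $0/0=0$. A recursion over the slots computes these numbers in $O(N\tau)$ operations. Put $D_0^\circ(T)=T$. Given $D_0^\circ(T),\ldots,D_{k-1}^\circ(T)$, the variable $D_k^\circ(T)$ is binomial with parameters $D_{k-1}^\circ(T)$ and $\rho_k$.

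Let $R_{k,m}=E[Q_k;D_k^\circ(T)=m]$, where $Q_k$ is formed from $x=n-D^\circ(T)$. Then $R_{0,T}=1$, $R_{0,m}=0$ for $m<T$, and
\begin{align*}
\bar R_{k,m}&=\sum_{j=m}^T\binom jm\rho_k^m(1-\rho_k)^{j-m}R_{k-1,j},\\
R_{k,m}&=\bigl[\bar R_{k,m}\,\ell_k^{\,m-n_k}\bigr].
\end{align*}
Finally, $\Pi(n,T)=\sum_mR_{N,m}(1)$. There are $O(NT)$ polynomials here, each of degree at most $NT$. Each is obtained by $O(T)$ scaled additions and multiplications or divisions by a linear factor, at a cost of $O(NT^2)$ operations. This gives the stated bound.

If all quotas equal $r$, then $x=r\one-D^\circ(T)$ has nondecreasing entries. The polynomial factors in~\eqref{phi} come first, and~\eqref{trunc} removes the remaining inner brackets. So $\Phi(x)=[\prod_i\ell_i^{-x_i}](1)$. By independence of the frames, \eqref{equalquota} holds with $\lambda=\lambda_\tau$. Here $\lambda_s=E(\ell_1\cdots\ell_{K_s})$, and $K_s$ counts the deliveries in the first $s$ slots of a frame served in the order $\mathrm{id}$. Since $1-p_i+p_i\ell_i=y$,
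\[
\lambda_{s+1}=y\lambda_s-\Pr(K_s=N)\,(y-1)\ell_1\cdots\ell_N.
\]
As $\lambda_0=1$ and $\deg\lambda_\tau\le N$, the polynomial $\lambda_\tau$ is the stated remainder.
\end{proof}

When the $p_i$ are equal, $\Phi(x)$ is the indicator that $x_1+\cdots+x_k\le0$ for all $k$. Then~\eqref{formula} is the probability that the Gale--Ryser inequalities hold. In general $\Phi$ is not an indicator. For example, $\Phi(-1,1)=p_2/p_1$.

By Theorem~\ref{th:equal}(ii), expression~\eqref{equalquota} is also the probability that round robin gives every client at least $r$ packets in any specified window of $T$ frames. No policy has a larger probability for that window.

\section{General Case in Heavy Traffic}\label{sec6}
With unequal requirements, an exactly optimal policy may have to know the horizon. The Alabama paradox of apportionment~\cite{by} gives an example. Take $\tau=1$, $p=(1,1,1)$ and $q=(3/7,3/7,1/7)$. The least value of $M(3)$ is $2/7$, and it requires $D(3)=(1,1,1)$. From that state $M(4)\ge5/7$, whereas $D(4)=(2,2,0)$ gives $M(4)=4/7$. So no policy is optimal at both horizons.

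We now show that ordinary MDF loses only a bounded amount under the heavy traffic condition of~\cite{shk}, here with arbitrary $p$ and $q$. Let $N\ge2$, and assume that for some $\epsilon>0$,
\begin{equation}\label{facet}
\begin{aligned}
\sum_{i=1}^N\frac{q_i}{p_i}&=\tau(1-I_{[N]}),\\
\sum_{i\in S}\frac{q_i}{p_i}&\le\tau(1-I_S)-\epsilon,\qquad\emptyset\ne S\subsetneq[N].
\end{aligned}
\end{equation}
These conditions imply $0\le q_i\le1$. The example above satisfies them. Put
\[
A=\sum_i\frac1{p_i},\qquad\bar d(t)=\frac1A\sum_i\frac{d_i(t)}{p_i}.
\]

The next lemma is a state space collapse estimate of the kind used in~\cite{es,shk,ss}. It relies on the following result of Hajek~\cite{hajek}. Let $Z_t\ge0$ be adapted to a filtration $\mathcal F_t$, with $Z_0=0$ and uniformly bounded increments. Suppose that $E[Z_{t+1}-Z_t\mid\mathcal F_t]\le-\eta$ on $\{Z_t\ge\kappa\}$ for some $\eta,\kappa>0$. Then $\sup_tEe^{\theta Z_t}<\infty$ for some $\theta>0$.

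\begin{lemma}\label{lem:ssc}
Under~\eqref{facet} and the MDF policy,
\[
C:=\sup_tE\bigl(M(t)-\bar d(t)\bigr)<\infty.
\]
\end{lemma}
\begin{proof}
Use the inner product $\langle u,v\rangle=\sum_iu_iv_i/p_i$. The vector $v(t)=d(t)-\bar d(t)\one$ is the projection of $d(t)$ orthogonal to $\one$. Let $Z_t=\|v(t)\|$. Since $|q_i-g_i(t)|\le1$, the increments of $Z_t$ are at most $\sqrt A$ in absolute value, and
\[
Z_{t+1}^2\le Z_t^2+2\langle v(t),q-g(t)\rangle+A.
\]
Let $\sigma$ be the order used in frame $t$, and put
\[
s_k=\sum_{j\le k}\frac{q_{\sigma(j)}-Eg^\sigma_{\sigma(j)}}{p_{\sigma(j)}}.
\]
By~\eqref{wald} and~\eqref{facet}, $s_N=0$ and $s_k\le-\epsilon$ for $1\le k<N$. Summation by parts gives
\begin{align*}
&E[\langle v(t),q-g(t)\rangle\mid\mathcal F_t]\\
&\quad=\sum_{k<N}\bigl(d_{\sigma(k)}(t)-d_{\sigma(k+1)}(t)\bigr)s_k\\
&\quad\le-\epsilon\bigl(\max_id_i(t)-\min_id_i(t)\bigr)\le-\epsilon Z_t/\sqrt A,
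\end{align*}
where $\mathcal F_t$ contains the past and the choice of $\sigma$. If $Z_t\ge A^{3/2}/\epsilon$, it follows that $E[Z_{t+1}^2\mid\mathcal F_t]\le Z_t^2-\epsilon Z_t/\sqrt A$. Since $Z_{t+1}\le(Z_{t+1}^2+Z_t^2)/(2Z_t)$, we obtain
\[
E[Z_{t+1}-Z_t\mid\mathcal F_t]\le-\frac{\epsilon}{2\sqrt A}.
\]
Hajek's result gives $\sup_tEZ_t<\infty$. Finally, $M(t)-\bar d(t)\le Z_t$ because $p_i\le1$.
\end{proof}

\begin{theorem}\label{th:gap}
Assume~\eqref{facet}, and let $C$ be as in Lemma~\ref{lem:ssc}. For every $T$ and every policy $\pi$, which may depend on $T$, there is a coupling with
\[
E\bigl(M^{\MDF}(T)-M^\pi(T)\bigr)^+\le C.
\]
Consequently, for every nondecreasing $1$-Lipschitz $f$ and every $T$,
\[
Ef\bigl(M^{\MDF}(T)\bigr)\le\min_\pi Ef\bigl(M^\pi(T)\bigr)+C.
\]
\end{theorem}
\begin{proof}
Let $M^*$ be the largest debt at time $T$ under $\MDF(Tq)$. Both this policy and MDF serve each frame in some order. By~\eqref{wald} and~\eqref{facet}, $E\bar d(T)=0$ under both. Since $M(T)\ge\bar d(T)$, we have $EM^*\ge0$. By Lemma~\ref{lem:ssc}, $EM^{\MDF}(T)\le C$.

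Realize $M^*$, $M^{\MDF}(T)$ and $M^\pi(T)$ by applying their quantile functions to a single uniform variable. By Theorem~\ref{th:horizon}(i), $M^*$ is a.s.\ the smallest of the three. Therefore
\[
\bigl(M^{\MDF}(T)-M^\pi(T)\bigr)^+\le M^{\MDF}(T)-M^*,
\]
and the right side has expectation at most $C$. The second claim follows from $f(u)-f(v)\le(u-v)^+$.
\end{proof}

Adding a constant $c$ to every $q_i$ leaves MDF unchanged and shifts $M(T)$ by $cT$ under every policy. So Theorem~\ref{th:gap} also holds in underload and overload, whenever $q+c\one$ satisfies~\eqref{facet} for some $c\in\R$.

\section{Conclusions and Further Work}\label{sec7}
For arbitrary channel reliabilities, the problem of minimizing the largest debt at a given horizon has an exact solution. The optimal policy is a debt ordering that ignores the reliabilities, so knowing or learning them is of no benefit for this objective. Its performance can be computed in polynomial time. With equal requirements, ordinary MDF is optimal for the whole path of the largest debt.

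Two questions are not settled here. For unequal requirements we have optimized the debt at one given time, and we do not know the exact optimum for path costs such as $\max_{t\le T}M(t)$. Also, Lemma~\ref{lem:swap} uses memoryless channels and a deadline common to all clients. It would be useful to know which other arrival and channel models preserve the class of ordered functions.

\begin{thebibliography}{99}
\bibitem{hbk} I-H. Hou, V. Borkar and P. R. Kumar, ``A theory of QoS for wireless,'' in \emph{Proc. IEEE INFOCOM}, 2009.
\bibitem{shk} R. Singh, I-H. Hou and P. R. Kumar, ``Pathwise performance of debt based policies for wireless networks with hard delay constraints,'' arXiv:1309.3798, 2013.
\bibitem{shk2} R. Singh, I-H. Hou and P. R. Kumar, ``Fluctuation analysis of debt based policies for wireless networks with hard delay constraints,'' in \emph{Proc. IEEE INFOCOM}, 2014.
\bibitem{ss} R. Singh and A. L. Stolyar, ``MaxWeight scheduling: Asymptotic behavior of unscaled queue-differentials in heavy traffic,'' arXiv:1502.03793, 2015.
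\bibitem{gh} D. Guo and I-H. Hou, ``On the credibility of information flows in real-time wireless networks,'' arXiv:1901.10599, 2019.
\bibitem{guo} D. Guo, K. Nakhleh, I-H. Hou, S. Kompella and C. Kam, ``AoI, timely-throughput, and beyond: A theory of second-order wireless network optimization,'' arXiv:2407.15983, 2024.
\bibitem{te} L. Tassiulas and A. Ephremides, ``Dynamic server allocation to parallel queues with randomly varying connectivity,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' arXiv:1801.01803, 2018.
\bibitem{wp} G. Weiss and M. Pinedo, ``Scheduling tasks with exponential service times on non-identical processors to minimize various cost functions,'' \emph{J. Appl. Probab.}, vol. 17, 1980.
\bibitem{koole} G. Koole, ``Monotonicity in Markov reward and decision chains: Theory and applications,'' \emph{Found. Trends Stoch. Syst.}, vol. 1, 2006.
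\bibitem{smith} D. R. Smith, ``Optimal repair of a series system,'' \emph{Oper. Res.}, vol. 26, 1978.
\bibitem{kd} M. N. Katehakis and C. Derman, ``Optimal repair allocation in a series system,'' \emph{Math. Oper. Res.}, vol. 9, 1984.
\bibitem{gale} D. Gale, ``A theorem on flows in networks,'' \emph{Pacific J. Math.}, vol. 7, 1957.
\bibitem{ryser} H. J. Ryser, ``Combinatorial properties of matrices of zeros and ones,'' \emph{Canad. J. Math.}, vol. 9, 1957.
\bibitem{schutz} G. M. Sch\"utz, ``Exact solution of the master equation for the asymmetric exclusion process,'' \emph{J. Stat. Phys.}, vol. 88, 1997.
\bibitem{strassen} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{hk} I-H. Hou and P. R. Kumar, ``Scheduling heterogeneous real-time traffic over fading wireless channels,'' arXiv:0908.0587, 2009.
\bibitem{by} M. L. Balinski and H. P. Young, \emph{Fair Representation}. Yale University Press, 1982.
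\bibitem{es} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Syst.}, vol. 72, 2012.
\bibitem{hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol. 14, 1982.
\end{thebibliography}
\end{document}
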